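\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathbb G_n}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\sign}{sign}
\newcommand{\condition}[2]{\par\medskip\noindent{\bf Condition (#1)}: {\it #2}\par\medskip}

\title[A Short Proof for Left-Censored Inference]{A Short Proof of the Validity of Confidence Intervals in High-Dimensional Left-Censored Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

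\begin{abstract}
Bradic and Guo constructed confidence intervals for high-dimensional left-censored regression from a one-step correction of a sparse initial estimator. We give a short, self-contained proof of their coverage theorem, using a subset of their conditions and a weaker growth assumption. The main step is an identity which compares the nodewise Lasso fitted on the rows selected by the initial estimator with the same Lasso fitted on the rows selected by the true parameter. The second fit is independent of the errors, so the remainder of the Bahadur representation can be bounded by scalar tail inequalities and union bounds. The original statement leaves a bandwidth and a norm unspecified. We specify both, and show by example that both matter.
\end{abstract}

\maketitle

\section{Introduction}

A response is left-censored when all values below a known threshold are reported as the threshold itself. Assays with a detection limit and wages with a legal floor produce such data. When genomic or administrative covariates are also recorded, the number of regressors $p$ may far exceed the sample size $n$. Median regression suits this setting, since medians commute with censoring and no parametric error law is needed.

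Bradic and Guo \cite{BG} proposed intervals for a single coefficient in this model. They start from a sparse estimator $\hat\beta$, keep the rows with $x_i\hat\beta>0$, invert the Gram matrix of these rows by the nodewise Lasso, and take one Newton step. Their main conclusion \cite[Theorem 4]{BG} is that the resulting intervals have the nominal asymptotic coverage. The difficulty is that the retained rows, and with them the estimated inverse, depend discontinuously on the errors. The argument in \cite{BG} goes through six lemmas. They include a uniform law for the censoring indicators, an expansion of the population score, and a uniform bound for a process which contains the estimated inverse as a function of $\beta$.

We replace these three steps by one comparison. Changing the retained rows moves the Lasso residual vector by an amount controlled by the changed rows alone (Lemma \ref{lem:stable}), and Markov's inequality bounds the contribution of these rows. So we may pass to the Lasso fitted on the rows with $x_i\beta^*>0$, which does not depend on the errors. The bias is read off from the optimality conditions of the Lasso. The whole proof has two deterministic lemmas and one maximal inequality. Its outside inputs are the inequalities of Hoeffding and Bernstein, Sauer's lemma and Lyapunov's central limit theorem.

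The coverage theorem is Theorem \ref{thm:ci} below. On the way we bound the Bahadur remainder, and Remark \ref{rem:compare} compares the bound with \cite[Theorem 1]{BG}, including the cases of that statement which we do not recover. As in \cite[Theorem 4]{BG}, the rates of the initial estimator are a hypothesis. We do not treat the weighted estimators of \cite[Section 4]{BG}.

\subsection{Related Work}

The model goes back to Tobin \cite{Tobin}. Powell \cite{Powell} introduced the censored least absolute deviation estimator and the boundary condition used below, and M\"uller and van de Geer \cite{MvdG} studied its penalized version. A revision of \cite{BG} appeared as \cite{BG19}. Our numbering and comments refer only to the 2016 text.

De-biasing, and the use of optimality conditions to bound the bias, come from \cite{ZZ,vdG,JM14}. Uncensored quantile regression is treated in \cite{BCK,ZKL}. Close to our setting is the work of Jankov\'a and van de Geer \cite{JvdG} on nonsmooth losses. Their nodewise theorem requires Lipschitz weights bounded away from zero, which excludes censoring indicators. For fixed censoring, Hong \cite{Hong} analyzes a different, cross-fitted estimator, and Jacobson and Zou \cite{JZ} use the Tobit likelihood.

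Several of our devices are borrowed. Lemma \ref{lem:lasso} is the usual basic-inequality argument \cite{BRT} with one more perturbation term. Lemma \ref{lem:stable} is an instance of the stability of convex regularized fits under changes of the data \cite{BE,BZ}, and comparison with a decoupled fit is familiar from leave-one-out analysis \cite{JM18}. Rounding to a net and using monotonicity goes back to Bahadur \cite{Bahadur} and is also used in \cite{BG}. Lemma \ref{lem:osc} uses Maurey's sampling argument \cite{Pisier} at coarse scales, as in \cite{RV}. Our contribution is to apply the stability comparison to the censoring pattern, and the shorter proof that results.

\subsection{Organization of the Paper}

Section \ref{sec:method} recalls the procedure and Section \ref{sec:theory} states the results. Section \ref{sec:boundary} examines the boundary condition and is not needed for the main proof. The theorems are proved in Appendix \ref{app:thm}, the lemmas in Appendix \ref{app:lem}, and the statements of Section \ref{sec:boundary} in Appendix \ref{app:boundary}.

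\section{The One-Step Estimator for Left-Censored High-Dimensional Models}\label{sec:method}

Throughout, $n,p\to\infty$. All parameters and distributions may vary with $n$, but the constants in the conditions do not. The letters $c,C$ denote positive constants that may change from line to line. We write $\|u\|_n^2=n^{-1}\sum_i u_i^2$, and $\|\cdot\|_{\max}$ and $\|\cdot\|_{\rm op}$ for the entrywise and operator norms of a matrix.

\subsection{Left-Censored Linear Model}

We observe the rows $x_i$ of an $n\times p$ matrix $X$ and the responses
\[
y_i=\max\{0,x_i\beta^*+\varepsilon_i\},\qquad i=1,\dots,n.
\]
Let $a_i(\beta)=\ind\{x_i\beta>0\}$. We call $(a_i(\beta))_{i\le n}$ the \emph{pattern} of $\beta$, and write $W(\beta)$ for the matrix with rows $a_i(\beta)x_i$. Powell's score is
\begin{equation}\label{eq:score}
\psi_i(\beta)=a_i(\beta)x_i^\top\sign(y_i-\max\{0,x_i\beta\})
=a_i(\beta)x_i^\top\sign\bigl(\varepsilon_i-x_i(\beta-\beta^*)\bigr).
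\end{equation}
Given an initial estimator $\hat\beta$, put $\hat\delta=\hat\beta-\beta^*$, $\hat a_i=a_i(\hat\beta)$, $a_i=a_i(\beta^*)$, and
\[
\hat\Sigma=n^{-1}W(\hat\beta)^\top W(\hat\beta),\qquad
\Sigma^\circ=n^{-1}W(\beta^*)^\top W(\beta^*),\qquad \Sigma=\EE\Sigma^\circ .
\]

\subsection{Estimation of the Scale and the Density}

Write the $j$th column of $\Sigma^{-1}$ as $\Gamma_j/\tau_j^2$, where the $j$th entry of $\Gamma_j$ is $1$, and let $\zeta_j=W(\beta^*)\Gamma_j$. The nodewise Lasso for a positive semidefinite matrix $G$ is the problem
\begin{equation}\label{eq:lasso}
\text{minimize}\quad g^\top Gg+2\lambda_j\|g_{-j}\|_1\quad\text{over } g\in\RR^p \text{ with } g_j=1 .
\end{equation}
Let $\hat\Gamma_j$ be a solution for $G=\hat\Sigma$, and set
\[
\hat\zeta_j=W(\hat\beta)\hat\Gamma_j,\qquad
\hat\tau_j^2=\|\hat\zeta_j\|_n^2+\lambda_j\|(\hat\Gamma_j)_{-j}\|_1 .
\]
The estimate $\Omega$ of $\Sigma^{-1}$ has rows $\hat\Gamma_j^\top/\hat\tau_j^2$. The error density at zero, $f_0=f(0)$, is estimated with a bandwidth $\hat h$ by
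\begin{equation}\label{eq:fhat}
\hat f=\frac{\sum_i\hat a_i\ind\{0\le y_i-x_i\hat\beta\le\hat h\}}{\hat h\sum_i\hat a_i}.
\end{equation}

\subsection{Confidence Intervals}

Let $0<\alpha<1/2$ and let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. The one-step estimator and the interval for $\beta_j^*$ are
\begin{equation}\label{eq:onestep}
\tilde\beta=\hat\beta+\frac{1}{2\hat f n}\,\Omega\sum_i\psi_i(\hat\beta),\qquad
I_n=\tilde\beta_j\pm z_\alpha\frac{(\Omega\hat\Sigma\Omega^\top)_{jj}^{1/2}}{2\hat f\sqrt n}.
\end{equation}
Two misprints are corrected here. The step has a minus sign in \cite[(13)]{BG}, but a plus sign in the decomposition analyzed there. The transpose is missing in \cite[(16)]{BG}. The remainder $\Delta$ is defined by
\[
\sqrt n(\tilde\beta-\beta^*)=U+\Delta,\qquad U=\frac{1}{2f_0\sqrt n}\,\Sigma^{-1}\sum_i\psi_i(\beta^*).
\]

\condition{I}{There are sequences $r=r_n\to0$, $d=d_n\to0$ and $t=t_n$ such that $\|\hat\delta\|_2=O_P(r)$, $\|\hat\delta\|_1=O_P(d)$ and $\|\hat\beta\|_0=O_P(t)$.}

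Without loss of generality $r\le d$ and $t\in\{1,\dots,p\}$. The estimator $\hat\beta$ may depend on the sample in any way. We put
\[
L=\log(p\vee n),\qquad V=tL .
\]

\section{Theoretical Results}\label{sec:theory}

Each condition below is a part of the condition of the same name in \cite{BG}. We need neither their Condition (C) nor their compatibility constant.

\condition{X}{The rows $x_i$ are i.i.d.\ copies of a vector $x$ with $\|x\|_\infty\le K$.}

\condition{E}{The errors are i.i.d.\ and independent of $X$. Their distribution function $F$ satisfies $F(0)=1/2$ and has a bounded Lipschitz density $f$, with $f_0$ bounded away from zero. Moreover,
\begin{equation}\label{eq:powell}
\EE\bigl[\|x\|_2^2\,\ind\{|x\beta^*|\le z\|x\|_2\}\bigr]\le K_1z\qquad(0<z\le z_0).
\end{equation}}

The norm in \eqref{eq:powell} carries no subscript in \cite{BG}. We take it to be Euclidean, as in \cite{Powell}, from where the condition is quoted. Section \ref{sec:boundary} treats the other readings.

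We begin with a deterministic decomposition. For $u\in\RR^n$ and $\delta\in\RR^p$ let
\[
\xi_i(\delta)=\sign(\varepsilon_i-x_i\delta)-1+2F(x_i\delta),\qquad
\GG(u,\delta)=n^{-1/2}\sum_iu_i\xi_i(\delta).
\]
For fixed $\delta$, the $\xi_i(\delta)$ are independent and centered given $X$. Also $2f_0\tau_j^2U_j=\GG(\zeta_j,0)$. Let $\tilde\beta^0$ be the estimator \eqref{eq:onestep} with $f_0$ in place of $\hat f$. By \eqref{eq:score},
\begin{align*}
2f_0\hat\tau_j^2\sqrt n(\tilde\beta_j^0-\beta_j^*)
=\GG(\hat\zeta_j,\hat\delta)&+2f_0\sqrt n\,(\hat\tau_j^2e_j-\hat\Sigma\hat\Gamma_j)^\top\hat\delta\\
&+n^{-1/2}\sum_i\hat\zeta_{ij}\bigl\{1-2F(x_i\hat\delta)+2f_0x_i\hat\delta\bigr\}.
\end{align*}
The optimality conditions for \eqref{eq:lasso} are
\begin{equation}\label{eq:kkt}
-(Gg)_k\in\lambda_j\,\partial|g_k|\qquad(k\ne j).
\end{equation}
They give $(Gg)_j=g^\top Gg+\lambda_j\|g_{-j}\|_1$, and hence $\|\hat\tau_j^2e_j-\hat\Sigma\hat\Gamma_j\|_\infty\le\lambda_j$. Comparison with $g=e_j$ in \eqref{eq:lasso} gives $\|\hat\zeta_j\|_n\le K$. The expression in braces is $O(\|\hat\delta\|_1^2)$ because $f$ is Lipschitz. Therefore
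\begin{equation}\label{eq:decomp}
\bigl|2f_0\hat\tau_j^2\sqrt n(\tilde\beta^0_j-\beta_j^*)-\GG(\hat\zeta_j,\hat\delta)\bigr|
\le C\sqrt n\,\|\hat\delta\|_1\bigl(\lambda_j+\|\hat\delta\|_1\bigr).
\end{equation}
It remains to replace $\GG(\hat\zeta_j,\hat\delta)$ by $\GG(\zeta_j,0)$, and $\hat\tau_j$ by $\tau_j$.

\condition{CC}{The smallest eigenvalue of $\Sigma$ is at least $v>0$.}

\condition{$\boldsymbol\Gamma$}{For each $j$, $\|(\Gamma_j)_{-j}\|_0\le s_j$, where $s_j\ge1$, and $\EE\exp(|\zeta_{1j}|/K_2)\le2$.}

Since $v\|\Gamma_j\|_2^2\le\tau_j^2\le\Sigma_{jj}$, we have
\[
v\le\tau_j^2\le K^2,\qquad\|\Gamma_j\|_2\le C,\qquad\|\Gamma_j\|_1\le C\sqrt{s_j}.
\]
The first lemma allows a Gram matrix to have two errors, one small entrywise and one small in operator norm.

\begin{lemma}\label{lem:lasso}
Let $G=\Sigma+M+D$ be positive semidefinite, with $\|M\|_{\max}\le\lambda_j$, $\|M\Gamma_j\|_\infty\le\lambda_j/2$ and $\|D\|_{\rm op}\le\kappa$. Put $\rho=\sqrt{s_j}\lambda_j+\kappa$. There are $c,C$ depending only on $K$ and $v$ such that, if $\rho^2\le c\lambda_j$, every solution $g=\Gamma_j+\nu$ of \eqref{eq:lasso} satisfies
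\[
\|\nu\|_2^2+\nu^\top G\nu+\lambda_j\|\nu\|_1\le C\rho^2,\qquad
|g^\top Gg-\tau_j^2|+\lambda_j\|g\|_1\le C\rho .
\]
\end{lemma}

Now let $\Gamma_j^\circ$ solve \eqref{eq:lasso} for $G=\Sigma^\circ$, and let $\zeta_j^\circ=W(\beta^*)\Gamma_j^\circ$. This residual vector is a function of $X$ alone. The next lemma is the main step, and it requires no assumptions.

\begin{lemma}\label{lem:stable}
$\displaystyle\|\hat\zeta_j-\zeta_j^\circ\|_n^2\le n^{-1}\sum_i|\hat a_i-a_i|\,(x_i\hat\Gamma_j)(x_i\Gamma_j^\circ)$.
\end{lemma}

The last lemma concerns weights that do not depend on the errors. Fix a nonempty set $J\subset\{1,\dots,p\}$, let $\ell=\log(2|J|)$, and let
\[
\cD=\{\delta:\ \|\beta^*+\delta\|_0\le t,\ \|\delta\|_2\le r,\ \|\delta\|_1\le d\}.
\]

\begin{lemma}\label{lem:osc}
Assume Conditions {\rm(X), (E)} and {\rm($\Gamma$)}. Let $\cN\subset\cD$ be a nonrandom set with $\log|\cN|=O(V)$. For $j\in J$, let $u_j\in\RR^n$ be a function of $X$ with $|u_{ij}|\le1+|\zeta_{ij}|$ for all $i$. Then
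\[
\max_{j\in J,\,\delta\in\cN}|\GG(u_j,\delta)-\GG(u_j,0)|=O_P\bigl(\sqrt{rV}+V/\sqrt n+\sqrt{d\ell}\bigr).
\]
The last term can be omitted if $0\in\cD$.
\end{lemma}

\subsection{Size of the Remainder Term}

For the rest of this section we assume Conditions (I), (X), (E), (CC) and ($\Gamma$). The penalties are any numbers
\[
\lambda_j\ge C_0\sqrt{\log p/n},
\]
where $C_0$ is a large constant depending only on $K$ and $K_2$. This includes the penalties of \cite{BG}, whose leading constant is likewise taken large in the proof of their Lemma 3.

\begin{theorem}\label{thm:rem}
Let $s=\max_{j\in J}s_j$ and $\lambda=\max_{j\in J}\lambda_j$, and suppose that
\begin{equation}\label{eq:regime}
s\lambda+r^2\sqrt{n/\log p}\to0 .
\end{equation}
Let $b=0$ if $\|\beta^*\|_0=O(t)$, and $b=d$ otherwise. If $\hat f=f_0$, then
\[
\max_{j\in J}|\Delta_j|=O_P\Bigl(\lambda\sqrt{s\ell}+\sqrt n\,d(\lambda+d)+\sqrt{rV}+V/\sqrt n+\sqrt{b\ell}\Bigr).
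\]
If instead $\hat f-f_0=O_P(\phi_n)$ with $\phi_n\to0$, the bound holds with the additional term $\phi_n(\sqrt\ell+\sqrt n\,r)$.
\end{theorem}

\begin{remark}\label{rem:compare}
With $s_\Omega=\max_{j\le p}s_j$, the bound on $\|\Delta\|_\infty$ in \cite[Theorem 1]{BG} is of order
\begin{equation}\label{eq:BG}
(1\vee\sqrt n\,d)\,s_\Omega^3\lambda+\sqrt n\,d^2+\sqrt{rtL}+tL/\sqrt n .
\end{equation}
Its derivation uses the true $f_0$ and treats $\hat\delta$ as $t$-sparse, so that $b=0$. Consider that setting, and suppose that \eqref{eq:BG} tends to zero, which implies \eqref{eq:regime}. For a single coordinate our bound is then at most of order \eqref{eq:BG}, and it has no factor $s_\Omega^3$. The same is true for $\|\Delta\|_\infty$ when $d\ge c\sqrt{\log p/n}$, as for Lasso-type rates.

For smaller $d$, the maximum over $p$ coordinates leaves the term $\lambda\sqrt{s_\Omega\log p}$, and we do not claim \eqref{eq:BG}. (The H\"older and Hoeffding step for the term $I_3$ in \cite{BG} also produces a factor $\sqrt{\log p}$, which is dropped there.) Nor do we claim \eqref{eq:BG} when $b\neq0$ or when \eqref{eq:regime} fails. None of these restrictions enters the coverage theorem.
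\end{remark}

\subsection{Quality of Density Estimation}

To use an estimated density in Theorem \ref{thm:rem} we need its rate of convergence.

\begin{theorem}\label{thm:f}
Let $\hat h/h\to1$ in probability, where $h\to0$ and $V/(nh)\to0$. Then the estimator \eqref{eq:fhat} satisfies
\[
\hat f-f_0=O_P\bigl(h+d+\sqrt{V/(nh)}\bigr).
\]
\end{theorem}

\subsection{Confidence Regions}

We can now state the main result.

\begin{theorem}\label{thm:ci}
Fix $j$, possibly depending on $n$, and suppose that
\begin{equation}\label{eq:growth}
s_j\lambda_j+\sqrt n\,d(\lambda_j+d)+rt\log p+t\log p/\sqrt n\to0 .
\end{equation}
Let $\hat f$ be either $f_0$ or the estimator \eqref{eq:fhat}, with $\hat h/h\to1$ in probability and
\begin{equation}\label{eq:band}
V/n=o(h),\qquad r=O(h),\qquad h(1+\sqrt n\,r)\to0 .
\end{equation}
Then $\PP(\beta_j^*\in I_n)\to1-2\alpha$. Under \eqref{eq:growth}, the choice $h=n^{-1/4}$ always satisfies \eqref{eq:band}.
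\end{theorem}

The growth assumption of \cite[Theorem 4]{BG} is that \eqref{eq:BG}, with $\log p$ in place of $L$, tends to zero. This implies \eqref{eq:growth}. The model may vary with $n$, so we can apply Theorem \ref{thm:ci} along a sequence of nearly worst models. The convergence is thus uniform over any class on which the conditions hold uniformly, as asserted in \cite[Theorem 5]{BG}.

\begin{remark}
No bandwidth is specified in \cite[Theorem 4]{BG}, and consistency of $\hat f$ is not enough. Take $p=n$, bounded $s_j$ and $\|\beta^*\|_0$, $\lambda_j\asymp\sqrt{\log n/n}$, and $\hat\beta=\beta^*+n^{-1/3}e_j$. Let $f$ be linear near zero with nonzero slope, and let $\hat h=h=1/\log n$, which \cite[Theorem 3]{BG} permits. Evaluating the integral in the proof of Theorem \ref{thm:f} gives $\hat f-f_0=f'(0)h/2+o_P(h)$. By \eqref{eq:plug} below, $|\Delta_j|$ is then of order $n^{1/6}/\log n$, and the coverage tends to zero.
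\end{remark}

The rates assigned in \cite{BG} to the penalized estimator of \cite{MvdG} give the following statement. It contains the remainder bound and the coverage claim of \cite[Theorem 6(iv),(v)]{BG}, with the bandwidth specified.

\begin{corollary}\label{cor}
Let $t=\|\beta^*\|_0$, $r=\sqrt{t\log p/n}$, $d=t\sqrt{\log p/n}$, $\max_j\lambda_j=O(\sqrt{\log p/n})$ and $\hat h=h\asymp r$. Put $\bar s=t\vee s_\Omega$. If $\bar s^8\log p=o(n)$, then
\[
\|\Delta\|_\infty=O_P\Bigl(\frac{(t^2+\sqrt{s_\Omega})L}{\sqrt n}+\frac{(tL)^{3/4}}{n^{1/4}}\Bigr).
\]
If also $(\bar s\log p)^3=o(n)$, then $\PP(\beta_j^*\in I_n)\to1-2\alpha$.
\end{corollary}

\section{The Boundary Condition}\label{sec:boundary}

Powell's condition \eqref{eq:powell} is restrictive for large $p$, because $\|x\|_2^2$ is typically of order $p$. Our proof uses it once, and a dimension-free version can be substituted.

\begin{proposition}\label{prop:free}
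Replace \eqref{eq:powell} by the assumption that, whenever $\|u\|_2=1$ and $\|\delta\|_2\le z_0$,
\begin{equation}\label{eq:free}
\EE\bigl[(1+(xu)^2)\ind\{|x\beta^*|\le|x\delta|\}\bigr]\le K_1\|\delta\|_2 .
\end{equation}
Suppose also that $s_j^2V/n=O(r)$ and $s_jrV/n=o(\lambda_j^2)$, uniformly over the coordinates considered. Then Theorems \ref{thm:rem}--\ref{thm:ci} remain true.
\end{proposition}

Both growth requirements hold in the setting of Corollary \ref{cor}. For an example with arbitrary $p$, let $x$ have independent coordinates $x^{(k)}$, uniform on $[-\sqrt3,\sqrt3]$, and let $|\beta_1^*|\ge1$. By symmetry $\Sigma=I/2$. Given all coordinates but the first, the event in \eqref{eq:free} has probability at most $C(|\delta_1|+|\sum_{k>1}x^{(k)}\delta_k|)$. The Cauchy--Schwarz inequality then gives \eqref{eq:free}.

One might instead read the norm in Condition (E) of \cite{BG} as the supremum norm, which appears in the proof of their Lemma 2. For a bounded design with an intercept, the condition then only bounds $\PP(|x\beta|\le z)$. Under this reading the coverage theorem is false.

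\begin{proposition}\label{prop:counter}
There are a bounded design with an intercept and an initial estimator with the following properties. We have $\PP(|x\beta|\le z)\le Cz$ whenever $\|\beta-\beta^*\|_1\le1/2$, and $\PP(|x\beta^*|\le z)=o(z)$. Conditions {\rm(I), (X), (C), (CC), ($\Gamma$)} and the growth assumption of \cite[Theorem 4]{BG} hold, with the penalties prescribed there. Yet for errors as in Condition {\rm(E)}, and with $f_0$ known, $\lim\PP(\beta_1^*\in I_n)<1-2\alpha$.
\end{proposition}

Finally, Condition (E) of \cite{BG} has an $o(z)$ clause, which we have not used. Suppose it is imposed, in either norm, at every $\beta$ in an open $\ell_1$ ball of fixed radius about $\beta^*$. Then $\beta\mapsto\PP(a_1(\beta)\ne a_1)$ has derivative zero, so it vanishes on the ball. Passing to a countable dense set of $\beta$, we see that almost surely the pattern is constant on the ball. Our proof then applies with $\kappa=0$ in \eqref{eq:kappa}.

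\appendix

\section{Proofs of Main Theorems}\label{app:thm}

We use two scalar inequalities. If $u$ is a function of $X$ and $\delta$ is fixed, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\PP\bigl(|\GG(u,\delta)|>\|u\|_n\sqrt{2y}\ \big|\ X\bigr)\le2e^{-y}.
\end{equation}
If $\EE e^{\mu Z}\le e^{\sigma^2\mu^2}$ for $|\mu|\le c$, Chernoff's bound gives Bernstein's inequality
\begin{equation}\label{eq:bernstein}
\PP\bigl(|Z|>2\sigma\sqrt y+2y/c\bigr)\le2e^{-y}.
\end{equation}
For a centered sum of $n$ independent, uniformly sub-exponential variables we may take $\sigma^2=Cn$. For a centered sum of independent indicators we may take $c=1$ and $\sigma^2$ equal to the sum of their means.

After multiplying $r,d,t$ by a large constant, the event $\hat\delta\in\cD$ has probability as close to one as we wish, and we work on this event. If $\|\beta^*\|_0=O(t)$, we also arrange that $0\in\cD$. We need two counts.

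\emph{Patterns.} Homogeneous half-spaces in $\RR^t$ have VC dimension $t$, so by Sauer's lemma \cite{Sauer} they cut out at most $(n+1)^t$ subsets of $n$ points. Given $X$, the $t$-sparse vectors therefore have at most $p^t(n+1)^t=e^{O(V)}$ patterns.

\emph{A net.} Let $\cN$ be a maximal subset of $\cD$ that is $1/(Kn)$-separated in $\ell_1$. Comparing volumes on each support gives $|\cN|\le p^t(1+4Kdn)^t=e^{O(V)}$. Let $\bar\delta\in\cN$ be nearest to $\hat\delta$, so that $|x_i(\hat\delta-\bar\delta)|\le1/n$ for all $i$.

\begin{proof}[Proof of Theorem \ref{thm:rem}]
All bounds are uniform in $j\in J$, and we drop this index from $\Gamma,\zeta,\tau$ and their estimates.

{\bf Step 1: the weights.} If $\hat a_i\ne a_i$, then $|x_i\beta^*|\le|x_i\hat\delta|\le r\|x_i\|_2$. By \eqref{eq:powell} and Markov's inequality,
\begin{equation}\label{eq:kappa}
\kappa:=\frac1n\sum_i|\hat a_i-a_i|\,\|x_i\|_2^2
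\le\frac1n\sum_i\|x_i\|_2^2\ind\{|x_i\beta^*|\le r\|x_i\|_2\}=O_P(r).
\end{equation}
Clearly $\|\hat\Sigma-\Sigma^\circ\|_{\rm op}\le\kappa$. Let $M=\Sigma^\circ-\Sigma$. The entries of $M$ and of the vectors $M\Gamma$ are at most $2p^2$ centered averages of uniformly sub-exponential variables, and $\log p/n\to0$ by \eqref{eq:regime}. By \eqref{eq:bernstein}, with probability tending to one they are all at most $(C_0/4)\sqrt{\log p/n}$ in absolute value. This fixes $C_0$.

By \eqref{eq:regime} and \eqref{eq:kappa}, $s_j\lambda_j+\kappa^2/\lambda_j=o_P(1)$. So, with probability tending to one, Lemma \ref{lem:lasso} applies to $\Sigma^\circ$ with $D=0$, and to $\hat\Sigma$ with $D=\hat\Sigma-\Sigma^\circ$. It gives
\begin{gather}
\|\zeta^\circ-\zeta\|_n\le C\sqrt s\lambda,\qquad
\|\zeta^\circ-\zeta\|_\infty\le K\|\Gamma^\circ-\Gamma\|_1\le Cs\lambda\le1,\label{eq:oracle}\\
|\hat\tau^2-\tau^2|+\bigl|\|\hat\zeta\|_n^2-\tau^2\bigr|\le C(\sqrt s\lambda+\kappa),\label{eq:tau}
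\end{gather}
as well as $\|\hat\Gamma\|_2+\|\Gamma^\circ\|_2\le C$. Lemma \ref{lem:stable} now yields
\begin{equation}\label{eq:close}
\|\hat\zeta-\zeta^\circ\|_n^2\le\kappa\|\hat\Gamma\|_2\|\Gamma^\circ\|_2=O_P(r).
\end{equation}

{\bf Step 2: rounding.} Put $q_i=1+|\zeta_i|$ and $\chi_i(\delta)=\ind\{|\varepsilon_i-x_i\delta|\le1/n\}$. Since $f$ is bounded, $\EE e^{cq_i\chi_i(\delta)}\le1+C/n$ for fixed $\delta$ and small $c$. Hence $\EE\exp\{c\sum_iq_i\chi_i(\delta)\}\le e^C$, and a union bound over $J\times\cN$ gives $\sum_iq_i\chi_i(\bar\delta)=O_P(V)$. Moreover,
\[
|\xi_i(\hat\delta)-\xi_i(\bar\delta)|\le2\chi_i(\bar\delta)+C/n,\qquad
|\hat\zeta_i|\le|\hat\zeta_i-\zeta_i^\circ|+q_i .
\]
By Cauchy--Schwarz, $q_i\ge1$ and \eqref{eq:close},
\begin{align*}
|\GG(\hat\zeta,\hat\delta)-\GG(\hat\zeta,\bar\delta)|
&\le2\|\hat\zeta-\zeta^\circ\|_n\Bigl(\sum_i\chi_i(\bar\delta)\Bigr)^{1/2}
+\frac{2\sum_iq_i\chi_i(\bar\delta)+C\|\hat\zeta\|_n}{\sqrt n}\\
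&=O_P\bigl(\sqrt{rV}+V/\sqrt n\bigr).
\end{align*}

{\bf Step 3: the comparison.} Write
\[
\GG(\hat\zeta,\bar\delta)-\GG(\zeta,0)
=\GG(\hat\zeta-\zeta^\circ,\bar\delta)
+\bigl\{\GG(\zeta^\circ,\bar\delta)-\GG(\zeta^\circ,0)\bigr\}
+\GG(\zeta^\circ-\zeta,0).
\]
The residual vector of a Lasso problem is unique, by strict convexity of the squared norm. So $\hat\zeta$ is determined by $X$ and the pattern of $\hat\beta$. Given $X$, the pair $(\hat\zeta-\zeta^\circ,\bar\delta)$ thus lies in a fixed list of length $e^{O(V)}$. By \eqref{eq:hoeffding}, a union bound and \eqref{eq:close}, the first term is $O_P(\sqrt V)\|\hat\zeta-\zeta^\circ\|_n=O_P(\sqrt{rV})$.

For the second term apply Lemma \ref{lem:osc} to $\zeta^\circ\ind\{\|\zeta^\circ-\zeta\|_\infty\le1\}$. This is a function of $X$, and it equals $\zeta^\circ$ when \eqref{eq:oracle} holds. The term is therefore $O_P(\sqrt{rV}+V/\sqrt n+\sqrt{b\ell})$. The third term is $O_P(\lambda\sqrt{s\ell})$ by \eqref{eq:hoeffding}, \eqref{eq:oracle} and a union bound over $J$.

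{\bf Step 4: normalization.} Since $\|\zeta\|_n\le\|\zeta^\circ\|_n+1\le K+1$, \eqref{eq:hoeffding} also gives $\GG(\zeta,0)=O_P(\sqrt\ell)$. By \eqref{eq:tau},
\[
(\hat\tau^{-2}-\tau^{-2})\GG(\zeta,0)=O_P\bigl((\sqrt s\lambda+r)\sqrt\ell\bigr)=O_P\bigl(\lambda\sqrt{s\ell}+\sqrt{rV}\bigr).
\]
Together with \eqref{eq:decomp} and Steps 2 and 3, this proves the claim for $\hat f=f_0$. The general claim follows from $|\hat\delta_j|\le r$ and the identity
\begin{equation}\label{eq:plug}
\sqrt n(\tilde\beta_j-\tilde\beta_j^0)=(f_0/\hat f-1)\bigl\{\sqrt n(\tilde\beta^0_j-\beta_j^*)-\sqrt n\,\hat\delta_j\bigr\}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:f}]
Condition on $X$. Consider all patterns $a'$ of $t$-sparse vectors, all $\delta\in\cN$, and all closed intervals $A\subset[-3h,3h]$ with endpoints in $n^{-1}\mathbb Z$. There are $e^{O(V)}$ such triples, and
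\[
\PP(\varepsilon_i-x_i\delta\in A\mid X)=\int_Af(x_i\delta+z)\,dz=f_0|A|+O(h(h+d)).
\]
By \eqref{eq:bernstein}, a union bound and $V/n=o(h)$, simultaneously for all triples,
\[
\frac1n\sum_ia_i'\ind\{\varepsilon_i-x_i\delta\in A\}
=\frac{f_0|A|}n\sum_ia_i'+O_P\bigl(h(h+d)+\sqrt{hV/n}\bigr).
\]
When $\hat a_i=1$, the indicator in \eqref{eq:fhat} equals $\ind\{0\le\varepsilon_i-x_i\hat\delta\le\hat h\}$. The numerator of \eqref{eq:fhat} thus lies between two of the sums above, with $a'=\hat a$, $\delta=\bar\delta$ and $|A|=\hat h+O(1/n)$. For the denominator, \eqref{eq:kappa} gives $K^2n^{-1}\sum_i\hat a_i\ge\hat\Sigma_{11}\ge v-o_P(1)$. Dividing proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
First, $rV+V/\sqrt n\to0$. When $p\ge n^{1/8}$ this follows from \eqref{eq:growth}, since $L\le8\log p$. Otherwise $V\le n^{1/8}\log n$, while $r\le d=o(n^{-1/4})$. In particular $h=n^{-1/4}$ satisfies \eqref{eq:band}.

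By Theorem \ref{thm:f} we may take $\phi_n=h+d+\sqrt{V/(nh)}\to0$, and
\begin{equation}\label{eq:phi}
\sqrt n\,r\phi_n\le\sqrt n\,rh+\sqrt n\,d^2+\sqrt{rV}\sqrt{r/h}.
\end{equation}
The right side tends to zero, so Theorem \ref{thm:rem} with $J=\{j\}$ gives $\Delta_j=o_P(1)$. Next,
\[
2f_0\tau_jU_j=n^{-1/2}\sum_i\tau_j^{-1}\zeta_{ij}\sign(\varepsilon_i).
\]
The summands are i.i.d.\ with mean zero, variance one and bounded third absolute moment, so this converges to $N(0,1)$ by Lyapunov's theorem. Finally, $(\Omega\hat\Sigma\Omega^\top)_{jj}=\|\hat\zeta_j\|_n^2/\hat\tau_j^4=\tau_j^{-2}+o_P(1)$ by \eqref{eq:tau}. Slutsky's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $b=0$, $V/n=o(r)$, $\sqrt{\log p}\le\sqrt n\,r$, and \eqref{eq:regime} holds for $J=\{1,\dots,p\}$. The bound follows from Theorems \ref{thm:rem} and \ref{thm:f} and \eqref{eq:phi}. Under the additional assumption, \eqref{eq:growth} and \eqref{eq:band} hold, because
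\[
t^2\log p/\sqrt n\le(\bar s^8\log p/n)^{1/4}\bigl((\bar s\log p)^3/n\bigr)^{1/4}\to0.\qedhere
\]
\end{proof}

\section{Proofs of Lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem:lasso}]
Write $\Gamma=\Gamma_j$. Since $\nu_j=0$ and $\Sigma\Gamma=\tau_j^2e_j$, we have $\nu^\top\Sigma\Gamma=0$. Hence
\begin{equation}\label{eq:cross}
|\nu^\top G\Gamma|\le\lambda_j\|\nu\|_1/2+C\kappa\|\nu\|_2 .
\end{equation}
Comparing the objective at $g$ and at $\Gamma$ gives
\[
\nu^\top G\nu+2\nu^\top G\Gamma\le2\lambda_j(\|\Gamma\|_1-\|g\|_1)\le2\lambda_j\bigl(2\sqrt{s_j}\|\nu\|_2-\|\nu\|_1\bigr).
\]
It follows that
\begin{equation}\label{eq:basic}
\nu^\top G\nu+\lambda_j\|\nu\|_1\le C\rho\|\nu\|_2 .
\end{equation}
In particular $\|\nu\|_1\le C\rho\|\nu\|_2/\lambda_j$. Also $\kappa\le\rho\le\rho^2/\lambda_j\le c$. For small $c$, therefore,
\[
\nu^\top G\nu\ge(v-\kappa)\|\nu\|_2^2-\lambda_j\|\nu\|_1^2\ge(v-\kappa-C\rho^2/\lambda_j)\|\nu\|_2^2\ge\tfrac v2\|\nu\|_2^2 .
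\]
With \eqref{eq:basic} this gives $\|\nu\|_2\le C\rho$ and the first claim. The second follows from the first, \eqref{eq:cross}, $\lambda_j\|\Gamma\|_1\le C\rho$ and
\[
g^\top Gg-\tau_j^2=\Gamma^\top(M+D)\Gamma+2\nu^\top G\Gamma+\nu^\top G\nu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
For $a,\hat a\in\{0,1\}$ and real $u,\hat u$,
\[
(\hat a\hat u-au)^2=(\hat u-u)(\hat a\hat u-au)+|\hat a-a|\,\hat uu .
\]
Apply this with $\hat a_i$, $a_i$, $\hat u=x_i\hat\Gamma_j$ and $u=x_i\Gamma_j^\circ$, and average over $i$. The first term on the right averages to $(\hat\Gamma_j-\Gamma_j^\circ)^\top(\hat\Sigma\hat\Gamma_j-\Sigma^\circ\Gamma_j^\circ)$. The $j$th coordinate contributes zero to this inner product. Every other coordinate contributes at most zero, by \eqref{eq:kkt} and the monotonicity of $\partial|\cdot|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
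Let $\|\delta\|_P=(\EE(x\delta)^2)^{1/2}\le K\|\delta\|_1$. Fix $j$ and any $\delta,\delta'\in\RR^p$. Put $q_i=1+|\zeta_{ij}|$ and $\eta_i=\xi_i(\delta)-\xi_i(\delta')$. Given $X$, the $\eta_i$ are independent, centered and bounded by $4$, with variances at most $C|x_i(\delta-\delta')|$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives
\[
\EE\Bigl[\exp\Bigl(\mu\sum_iu_{ij}\eta_i\Bigr)\Bigm|X\Bigr]
\le\prod_i\Bigl(1+C\mu^2q_i^2e^{4|\mu|q_i}|x_i(\delta-\delta')|\Bigr).
\]
The factors on the right are i.i.d. By Cauchy--Schwarz and Condition ($\Gamma$), the product has mean at most $\exp(Cn\mu^2\|\delta-\delta'\|_P)$ for $|\mu|\le c$. By \eqref{eq:bernstein}, with probability at least $1-2e^{-y}$,
\begin{equation}\label{eq:link}
|\GG(u_j,\delta)-\GG(u_j,\delta')|\le C\bigl(\sqrt{y\|\delta-\delta'\|_P}+y/\sqrt n\bigr).
\end{equation}

If $\EE x^\top x$ had bounded eigenvalues, one union bound would finish the proof. That is not assumed in \cite{BG}, so we use a short chain. Enlarging $t$ by a factor at most two, let $t\ge2$ be a power of two. Fix $\delta_0\in\cD$, taking $\delta_0=0$ if possible.

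For $\delta\in\cN$, the vector $\delta-\delta_0$ is $2t$-sparse, so $\|\delta-\delta_0\|_1\le3r\sqrt t$. It is therefore the mean of a random vector with values in $\{0\}\cup\{\pm3r\sqrt t\,e_k:k\le p\}$. The average of $m$ independent copies has mean squared error at most $9K^2r^2t/m$ in $\|\cdot\|_P$. Hence there is a point $\pi_m\delta$, in a fixed set of size at most $(2p+1)^m$, with
\[
\|\delta-\pi_m\delta\|_P\le3Kr\sqrt{t/m}.
\]
Use these points for $m=2,4,\dots,t/2$. At the two ends put $\pi_1\delta=\delta_0$ and $\pi_t\delta=\delta$, which obey the same bound.

For each $m=2,4,\dots,t$ there are at most $e^{C'mL}$ triples $(j,\pi_{m/2}\delta,\pi_m\delta)$, for a constant $C'$. Apply \eqref{eq:link} to each, with $y=(C'+1)mL$. Outside an event of probability at most $\sum_m2e^{-mL}\to0$, for all $j$ and $\delta$,
\[
|\GG(u_j,\delta)-\GG(u_j,\delta_0)|\le C\sum_{m=2,4,\dots,t}\Bigl(\sqrt{rL}\,(tm)^{1/4}+\frac{mL}{\sqrt n}\Bigr)\le C\Bigl(\sqrt{rV}+\frac V{\sqrt n}\Bigr).
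\]
If $\delta_0\ne0$, then \eqref{eq:link} for the pair $(\delta_0,0)$ and a union bound over $J$ add $O_P(\sqrt{d\ell}+\ell/\sqrt n)$. Since $\ell=O(V)$, the lemma follows.
\end{proof}

\section{Proofs for the Boundary Condition}\label{app:boundary}

\begin{proof}[Proof of Proposition \ref{prop:free}]
We use the relative deviation inequality of Vapnik and Chervonenkis; see \cite[Theorem 5.1]{BBL} or \cite[Corollary 2]{Portier}. Suppose that a class of sets cuts out at most $N$ subsets of any $2n$ points, and let $y=\log(8N/\epsilon)$. Then, with probability at least $1-\epsilon$, the empirical measure satisfies $|P_nA-PA|\le C(\sqrt{yPA/n}+y/n)$ for all $A$ in the class.

For $\beta\in\beta^*+\cD$ let $A_\beta^+=\{x\beta^*\le0<x\beta\}$ and $A_\beta^-=\{x\beta\le0<x\beta^*\}$. Apply the inequality to the intersections of these sets with $\{\pm x^{(k)}x^{(l)}>z\}$, for $k,l\le p$ and $0\le z\le K^2$. Here $\log N=O(V)$, and $PA=O(r)$ by \eqref{eq:free}. Put $\eta=\sqrt{rV/n}$, so that $V/n=O(\eta)$. Integration over $z$ shows that the matrices
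\[
D_\pm=n^{-1}\sum_ix_i^\top x_i\ind\{x_i\in A^\pm_{\hat\beta}\}
\]
differ entrywise by $O_P(\eta)$ from their population versions at $\beta=\hat\beta$. The latter have operator norm $O(r)$ by \eqref{eq:free}.

Now $\hat\Sigma-\Sigma^\circ=D_+-D_-$. When applying Lemma \ref{lem:lasso} to $\hat\Sigma$, put the population parts into $D$ and the entrywise errors into $M$. This is allowed because $\sqrt{s_j}\eta=o(\lambda_j)$, and it gives \eqref{eq:tau} with $\kappa=O(r)$. The bound of Lemma \ref{lem:stable} equals $\hat\Gamma_j^\top(D_++D_-)\Gamma_j^\circ=O_P(r+s_j\eta)=O_P(r)$, which gives the conclusion of \eqref{eq:close}. Finally $\hat\Sigma_{11}=\Sigma_{11}+o_P(1)$. These were the only consequences of \eqref{eq:powell} that we used.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $m\asymp n^{2/5}$ be a power of two, and let $H$ be an $m\times m$ Hadamard matrix whose first row consists of ones. Let $T$ be a bounded symmetric variable with variance one and $\PP(T>5)>0$, whose density is bounded and of exact order $|z|^{1/3}$ near zero. Define $d\asymp n^{-3/10}$ by $\PP(0<T\le d)=1/(2m)$. Let $Q=1$ if $0<T\le d$, and otherwise draw $Q$ uniformly from $\{2,\dots,m\}$. With independent random signs $\sigma,\sigma'$, put
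\[
x=\bigl((\sigma H_{Q1}+\sigma')/\sqrt2,\ \sigma H_{Q2},\dots,\sigma H_{Qm},\ T,\ 1\bigr).
\]
Let $\beta^*$ and $\beta'$ be supported on the last two coordinates, with $x\beta^*=T$ and $x\beta'=T-d$.

Given $T>0$, the index $Q$ is uniform on $\{1,\dots,m\}$. So $\Sigma$ is block diagonal, with blocks $I_m/2$ and a fixed positive definite $2\times2$ matrix. This gives (X), (CC) and ($\Gamma$), with $s_j=1$. The bounds on $\PP(|x\beta|\le z)$ follow from the density of $T$, since the other coordinates depend on $T$ only through $\ind\{0<T\le d\}$.

Condition (C) of \cite{BG} asks that $\|(X\beta^*+X\delta)_+-(X\beta^*)_+\|_n\ge c\|X\delta\|_n$ whenever $\|\delta\|_1\le4|\delta_T|$, where $\delta_T$ is the coefficient of $T$. On rows with $|T|>5$, the number $x\delta$ has the sign of $T\delta_T$ and size at least $|\delta_T|/2$. So (C) holds with probability tending to one: use the rows with $T<-5$ if $\delta_T<-4K$, and those with $T>5$ otherwise. Any $\hat\beta\in\{\beta^*,\beta'\}$ satisfies (I) with $t=2$ and $r=d$. The penalties of \cite{BG} are then of order $\sqrt{\log n/n}$, and \eqref{eq:BG} tends to zero.

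For $\hat\beta=\beta^*$, Lemma \ref{lem:lasso} gives $\|\hat\zeta_1-\zeta_1\|_n=o_P(1)$, where $\zeta_{i1}=a_ix_{i1}$. For $\hat\beta=\beta'$, every retained row has $Q\ne1$, so $\sum_kH_{Qk}=0$ and
\[
x_{i1}=-2^{-1/2}\sum_{k=2}^mx_{ik}+2^{-1/2}\sigma_i' .
\]
Put $\zeta_i'=a_i(\beta')\sigma_i'/\sqrt2$. The signs $\sigma_i'$ are independent of all columns but the first, so $\max_{k>1}|n^{-1}\sum_i\zeta_i'x_{ik}|\le\lambda_1/2$ with probability tending to one. Comparing the objective \eqref{eq:lasso} with its value at the displayed representation gives $\|\hat\zeta_1-\zeta'\|_n^2\le C\lambda_1m\to0$.

In both cases $\hat\beta$ is nonrandom, and \eqref{eq:decomp} does not use \eqref{eq:powell}. By Chebyshev's inequality given $X$, the two studentized errors equal $\sqrt2\,\GG(\zeta_1,0)+o_P(1)$ and $2\GG(\zeta',0)+o_P(1)$. They converge jointly to standard normal variables $Z,Z'$ with correlation $1/\sqrt2$. Now let $\hat\beta$ be whichever of $\beta^*,\beta'$ gives the larger absolute studentized error, as Condition (I) allows. The coverage tends to $\PP(|Z|\vee|Z'|\le z_\alpha)<1-2\alpha$.
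\end{proof}

\end{document}
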